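# How Many PMUs Can a Hidden Layer Save? Bounds for Line Outage Identification on a Lattice Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of phasor measurement units (PMUs) needed to identify line outages for every demand profile in a given range. The setting is a lightly loaded periodic square grid with $n$ generator buses, local dispatch, lossless AC power flow at fixed voltage magnitudes, and noiseless PMUs on generator buses. The events are single-line outages and outages of two perpendicular lines at one generator bus. Let each demand range over $(1\pm\rho)d$, and put $\delta=\rho d^2$. We show that the optimal number of PMUs, over all placements and all classifiers, is $\Theta(1+\delta^2n)$, and that a tanh network with one hidden layer attains this order. For fixed $\rho$, multiclass logistic regression needs $\Omega(n/\log^5(1/\delta))$ PMUs. Thus, when $d=n^{-1/4}$, one hidden layer reduces the requirement from nearly linear in $n$ to a constant.

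## I. Introduction

A line outage moves a power grid to a new steady state, and PMUs record the change at the buses where they are installed. This signature depends on the demands as well as on the lost line. Lee and Wright [1] trained classifiers on AC signatures simulated over a wide range of demands. With few PMUs, a network with one hidden layer was much more accurate than the multiclass logistic regression (MLR) of Kim and Wright [2]. For double outages on a 30-bus system with five PMUs, the error rates were 12.7% and 90.6%. We ask how many PMUs a better classifier or placement could save, and whether the weakness of MLR persists when its weights and sensors are chosen optimally.

Earlier work on sensor selection optimizes the placement for a given system [2], [3], or studies numerically how sensor density depends on load uncertainty in radial feeders [4]. Fiedorowicz and Basu [5] prove bounds on the number of measurements needed to find a faulty edge. They use known conductances, effective-resistance probes, and complete or complete multipartite graphs. We know of no earlier matching bounds on the number of PMUs as a function of the demand range, and no earlier proof that a hidden layer reduces this number.

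We prove both for a lattice grid. On this grid, neither additional layers nor better placement algorithms can improve by more than a constant factor on the best PMU count achievable with the architecture of [1]. Removing the hidden layer can cost a factor of order $n/\log^5 n$.

Our arguments use several existing ideas. An outage in a linearized lattice acts as a dipole [6]. Hiding an interior change by altering the surrounding conductivity is familiar from impedance tomography [7]; here the alteration must be made with demands, and exactly, on a discrete nonlinear network. Daniely, Sabato, and Shalev-Shwartz [8] showed that voting among pairwise linear classifiers is strictly more expressive than maximizing linear scores. Our network implements such a vote. Our lower bound differs from their comparison in that the classes are dictated by the power flow equations, and the linear model may select many more features than the network uses.

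Section II defines the model, and Section III states and discusses the bounds. The proofs are in the Appendix.

## II. Grid Model and Classifiers

### A. Grid and Demands

Place $n=L^2$ *generator buses* on the torus $(\mathbb Z/L\mathbb Z)^2$. Each edge of the torus is a *corridor*, consisting of two lines in series with a *load bus* between them. Lines are lossless with unit susceptance, and all voltage magnitudes are held at 1. The line from $x$ to $y$ therefore carries power $\sin(\theta_x-\theta_y)$.

A demand profile is *admissible* if each of the $3n$ buses has a demand in $[(1-\rho)d,(1+\rho)d]$. Each generator supplies the demand at its own bus and half the demand at each adjacent load bus. Injections are unchanged by an outage. Throughout, we assume

$$0<\rho\le \tfrac12,\qquad 0<d\le d_0,\qquad L\ge L_0, \tag{1}$$

for suitable absolute constants $d_0$ and $L_0$, and we put $\delta=\rho d^2$.

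### B. Outage Events and Signatures

An *event* removes one line, or two perpendicular lines, at a generator bus called its *site*. We call the second kind a *corner outage*. There are eight types of event at each site, and every single-line outage is included.

The steady state is the power flow solution with all line angles smaller than $\pi/2$ in absolute value. It exists and is unique up to a common shift (Lemma 2). Before the outage, all generator buses have the same angle.

PMUs occupy a set $S$ of generator buses. As in [1], [2], the *signature* contains the angle changes on $S$, relative to one bus of $S$, and the total generation. We define three counts, each the least $|S|$ that permits success for every event and every admissible profile.

- For $k_r$, an arbitrary function of the signature must return a list of $r$ events containing the true one. The cases $r=1,2$ correspond to the top-1 and top-2 criteria of [1].
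- For $k_{\rm NN}$, a network with one tanh hidden layer must give the true event the strictly largest score.
- For $k_{\rm MLR}$, the same must be achieved by affine scores.

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless we say otherwise.

## III. Bounds on the Number of PMUs

### A. Results for General Classifiers

**Theorem 1.** *Under (1), $k_r\ge c\,\delta^2n/r$ for $1\le r<n$. This holds even if only single-line outages can occur.*

The proof constructs many outages whose phasors and line flows agree exactly outside a disc, both before and after the event. The bound therefore also holds for PMUs that occupy load buses or report line currents.

**Theorem 2.** *Under (1), $k_{\rm NN}\le C(1+\delta^2n)$. An evenly spaced placement and $\binom{8n}{2}$ hidden nodes suffice.*

At least one PMU is needed, so

$$k_1=\Theta(1+\rho^2d^4n),\qquad k_{\rm NN}=\Theta(1+\rho^2d^4n).$$

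For fixed $r$, the count $k_r$ has the same order. On a large grid, the required PMU density is thus proportional to the square of the demand range. This is an effect of the AC nonlinearity: for the DC equations, the proof of Theorem 2 gives a bounded number of PMUs.

### B. Results for Linear Classifiers

**Theorem 3.** *For each $\rho\in(0,\frac12]$ there is $c_\rho>0$ such that, under (1),*

$$k_{\rm MLR}\ge \frac{c_\rho\, n}{\log^5(1/\delta)}.$$

**Corollary 1.** *If $\rho=\frac12$ and $d=n^{-1/4}$, then $k_{\rm NN}=O(1)$ and $k_{\rm MLR}=\Omega(n/\log^5n)$.*

MLR does succeed when every generator bus has a PMU, so the comparison is between finite counts. The restriction on double outages is needed, since some other pairs of double outages cannot be distinguished even with that placement. Appendix F verifies both facts.

### C. Why Does the Hidden Layer Help?

Informally, an outage produces a dipole field. Moving it by one lattice step changes the field at distance $R$ by a relative amount $1/R$. The demands alter the effective susceptances by a relative amount $\delta$, so they can conceal the move when $R$ is much larger than $1/\delta$. At a sufficiently smaller sensor spacing, every two classes can be separated by a hyperplane.

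MLR needs more, because all its separating hyperplanes must be differences of one family of scores. The dipole of a corner outage rotates as its two demands vary. In a region without PMUs, this forces the gaps between neighboring scores to grow exponentially with the radius. The scores are also harmonic functions of the outage site, and we show that they can sustain such growth only over a distance polylogarithmic in $1/\delta$.

## IV. Conclusions

For the lattice model, we have found the order of the optimal PMU count, shown that one hidden layer attains it, and shown that MLR can be worse by a nearly linear factor.

The bounds concern the worst admissible demand profile. Independent random fluctuations, as simulated in [1], may require fewer PMUs. Theorem 2 establishes that suitable weights exist and does not analyze training. Theorem 3 uses corner outages, and we do not claim that its logarithmic exponent is optimal. Our constants give no numerical conclusions for the IEEE test systems.

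## Appendix

### A. Reduction of the Power Flow Equations

We use local complex coordinates on the torus, and write $B_R$ for the generator buses with $|z|\le R$. An oriented corridor $f$ has midpoint $z_f$ and direction $\nu_f\in\{\pm1,\pm i\}$. A *field* assigns a number to each corridor, changing sign with the orientation. Fix a smooth cutoff $\chi$ equal to 1 for $|z|\le1$ and to 0 for $|z|\ge2$.

Let $(D\theta)_f$ be the value of $\theta$ at the tail of $f$ minus its value at the head. Put $\Delta=-D^TD$, and let $G$ be the pseudoinverse of $-\Delta$. Then $\Pi=DGD^T$ is an orthogonal projection.

We identify an event with its set $E$ of corridors, oriented away from the site. We write $\langle f\rangle$ for one plus the distance from $z_f$ to that site.

Consider an intact corridor with demand $q$ and angle difference $t$. Write the powers fed from its tail and head as $(q+I)/2$ and $(q-I)/2$. The sum and difference formulas for sines give

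$$I(t,q)=\tan(t/2)\sqrt{4\cos^2(t/2)-q^2}.$$

On $E$ we have $I_f=-q_f$ instead. Power balance at the generators reads $D^TI=0$.

Put $\kappa=\sqrt{1-d^2/4}$ and $N(t,q)=t-I(t,q)/\kappa$. In terms of $t=D\theta$ and $P=t-I/\kappa$, the equations become

$$t=\Pi P,\qquad P_f=\begin{cases}t_f+q_f/\kappa,&f\in E,\\ N(t_f,q_f),&f\notin E.\end{cases} \tag{2}$$

For $|t|\le16d$ and admissible $q$, differentiation gives

$$N(0,q)=0,\qquad |\partial_tN|\le C(t^2+d|q-d|),\qquad |\partial_qN|\ge cd|t|. \tag{3}$$

The linear functions of the measured angles correspond to weights $\mu$ on $S$ with sum zero. For such weights,

$$\sum_x\mu(x)\theta(x)=\sum_f(DG\mu)_fP_f. \tag{4}$$

### B. Key Lemmas for the Signatures

We use two standard estimates [9, Sec. 6.3]. If $\Delta u=0$ on $B_{2R}$, the first differences of $u$ on $B_R$ are at most $C\max|u|/R$. If also $u\ge0$, then $\max_{B_R}u\le C\min_{B_R}u$ (Harnack's inequality).

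Let $\Pi^\infty$ be the analogue of $\Pi$ on $\mathbb Z^2$.

**Lemma 1.** *For $m=1,2,3$, the differences of order $m$ of the kernel $G(z)$ are $O((1+|z|)^{-m})$. If $w=z_f-z_g$ satisfies $|w|\le L/10$, then $\Pi_{fg}=\Pi^\infty_{fg}+O(L^{-2})$. For $w\ne0$,*

$$\Pi^\infty_{fg}=-\frac1{2\pi}\operatorname{Re}\frac{\nu_f\nu_g}{w^2}+O(|w|^{-3}). \tag{5}$$

*Moreover, $\Pi^\infty_{ff}=\frac12$, and $\Pi^\infty_{fg}=\frac12-\frac1\pi$ for perpendicular corridors with a common tail.*

*Proof.* On $\mathbb Z^2$ the kernel is $-a/4$, where the potential kernel $a$ has $a(0)=0$, $a(1)=1$, and $a(1+i)=4/\pi$. It has a complete asymptotic expansion consisting of $(2/\pi)\log|z|$, a constant, and smooth homogeneous terms of degrees at most $-2$ [9], [10]. This gives the assertions on $\mathbb Z^2$, with difference bounds of every order.

On the torus, put $\tilde G(z)=\chi(8z/L)\big(-a(z)/4+(\log L)/2\pi\big)$. The function $\Delta(G-\tilde G)$ has mean zero, and its differences of each fixed order $m\ge0$ are $O(L^{-2-m})$. Its normalized Fourier coefficient at frequency $2\pi k/L$ is therefore $O(L^{-2}|k|^{-10})$. The symbol of $-\Delta$ is at least $c|k|^2/L^2$. Dividing and summing shows that the differences of $G-\tilde G$ of order $m=1,2,3$ are $O(L^{-m})$. ∎

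Let $\mathcal A_E$ be the convex set of vectors indexed by $E$ whose entries lie in $[0.9d,5d]$ and have ratio at most 3.

**Lemma 2.** *The post-outage state exists, is unique, and depends continuously on the demands. With $\Lambda=\delta^{-5}$,*

$$\|t\|_2\le15d,\qquad |t_f|\le Cd\min(\langle f\rangle,\Lambda)^{-2}.$$

*The restriction of $P$ to $E$ is $\alpha+O(d^3)$ for some $\alpha\in\mathcal A_E$.*

*Proof.* By Lemma 1, $\|\Pi_{EE}\|\le1-1/\pi+O(L^{-2})<0.83^2$. Also $\|q_E/\kappa\|_2\le2.2d$. By (3), the map $t\mapsto\Pi P$ in (2) has Lipschitz constant at most $0.83+Cd^2$ on the ball $\|t\|_2\le15d$, and it preserves this ball. This proves existence and continuity. Uniqueness holds because $-\sum\cos(\theta_x-\theta_y)$, summed over the remaining lines, is strictly convex modulo constants on the permitted angles.

On $E$, equation (2) gives $P_E=\alpha+O(d^3)$ with $\alpha=(\mathrm{Id}-\Pi_{EE})^{-1}q_E/\kappa$. The inverse has positive entries and equal row sums, which are close to 2 for a single outage and to $\pi$ for a corner. Hence $\alpha\in\mathcal A_E$.

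For the decay, put $\omega_f=\min(\langle f\rangle,\Lambda)^{-2}$ and $X=\max_f|t_f|/\omega_f$. Off $E$, we have

$$|P_g|\le C\delta|t_g|+C|t_g|^3. \tag{6}$$

In $t_f=\sum_g\Pi_{fg}P_g$, the terms with $g\in E$ contribute $O(d\omega_f)$. By the Cauchy–Schwarz inequality, so do those with $|z_g-z_f|>\Lambda^2$.

Each remaining $g$ has $\omega_g\le4\omega_f$ or $|\Pi_{fg}|\le C\omega_f$, according to whether or not $\langle g\rangle\ge\frac12\min(\langle f\rangle,\Lambda)$. Splitting the sum in this way, the two terms of (6) contribute at most $C\delta X\omega_f\log\Lambda$ and $C(d^2X+d^3)\omega_f$. Thus $X\le Cd+C(\delta\log\Lambda+d^2)X$, which gives $X\le Cd$ when $d_0$ is small. ∎

The next lemma finds a large family of exact AC states that depend affinely on a field $J$.

**Lemma 3.** *There are constants $c_0,c_1>0$ and fields $P^E$, covariant under translations of $E$, with the following properties. Put $\tau=c_0\rho d$.*

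*(a) We have $\|P^E\|_1\le Cd$, and $P^E_f=0$ for $\langle f\rangle>C\rho^{-1/2}$. If $E=\{e\}$, then $P^E_e\ge d/2$ and $(\Pi P^E)_f=\Pi_{fe}P^E_e+O(d^3\langle f\rangle^{-2})$.*

*(b) Suppose that $J$ and $t'=\Pi(P^E+J)$ satisfy*

$$\|J\|_2\le\tau,\qquad |J_f|\le c_1\delta|t'_f|\quad(f\notin E).$$

*Then $t'$ is the state after $E$ for an admissible profile with total demand $3nd$.*

*Proof.* Put $[t]=\operatorname{sign}(t)\max(|t|-\tau,0)$. In (2), set all demands to $d$ and replace $N(t_f,d)$ by $N([t_f],d)$. The proof of Lemma 2 gives a unique fixed point $(t,P^E)$ in the same ball. The first term of (6) is now absent, so no cutoff $\Lambda$ is needed and $|t_f|\le Cd\langle f\rangle^{-2}$ everywhere. Off $E$, we get $|P^E_f|\le Cd^3\langle f\rangle^{-6}$, with $P^E_f=0$ whenever $|t_f|\le\tau$. This gives (a).

For (b), we choose the demands so that $(t',P^E+J)$ solves (2). Note that $\|t'-t\|_2\le\tau$. On $E$, take $q_f=d+\kappa(J_f+t_f-t'_f)$, which is within $\rho d/2$ of $d$ if $c_0\le1/4$.

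Off $E$, the number $[t_f]$ lies between 0 and $t'_f$, within $2\tau$ of $t'_f$. Hence (3) gives

$$|P^E_f-N(t'_f,d)|\le C\tau|t'_f|^2\le Cc_0\delta|t'_f|.$$

As $q$ ranges over $d\pm\rho d/2$, the values $N(t'_f,q)$ cover $N(t'_f,d)\pm c\delta|t'_f|$. For small $c_0,c_1$, one of them equals $P^E_f+J_f$.

The $2n$ load demands now sum to within $n\rho d$ of $2nd$. The demands at generator buses do not affect the angles, and we choose them to make the total $3nd$. ∎

### C. Proof of the Bound for All Classifiers

Lemma 3 permits little change on corridors with small angle differences. We first construct paths that avoid them.

**Lemma 4.** *Let $e$ be the corridor from 0 to 1, let $t=\Pi P^{\{e\}}$, and let $C\le R\le L/C$. The generator buses $y$ with $R/2\le|y|\le3R$ can be joined to 0 by paths such that each corridor $f$ used has $\langle f\rangle\le6R$ and $|t_f|\ge cd\langle f\rangle^{-2}$, and is used at most $CR^2/\langle f\rangle$ times in total.*

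*Proof.* By Lemmas 1 and 3(a), it suffices to use corridors with $|\Pi^\infty_{fe}|\ge c\langle f\rangle^{-2}$. Outside a fixed disc $B_{R_0}$, formula (5) gives this at the point $a+ib$ for horizontal corridors when $|b/a|\notin[2/3,3/2]$, and for vertical corridors when $|b/a|\in[1/5,5]$. These conditions are the same in all quadrants, so consider a starting point with $a,b\ge0$.

If $b>2a$, first move right to $(\lceil b/2\rceil,b)$. Then repeat the following round from the current point $(a,b)$, stopping on entry to $B_{R_0}$.

1. If $b>a/4$, move down to height $\lfloor a/4\rfloor$.
2. Move left until the abscissa is twice the height.

All these moves use permitted corridors. A given row or column serves $O(R)$ starting points in the initial move and the first round. Each later round halves the height, rounding down. After $j$ more rounds, a row or column therefore serves $O(2^jR)$ starting points, and the moves lie within $O(R/2^j)$ of 0. Summing over $j$ gives the bound on usage.

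It remains to join the finitely many entry points to 0 through corridors with $\Pi^\infty_{fe}\ne0$. The field $\Pi^\infty_{\cdot e}$ is the difference field of a potential that tends to zero at infinity and is harmonic except at 0 and 1. Any other bus incident to a corridor with nonzero difference has both a higher and a lower neighbor. From an entry point, move strictly upward in potential if the potential there is nonnegative, and strictly downward otherwise. The path is finite and ends at 0 or 1. Append $e$ if needed. These extensions use a fixed finite set of corridors and affect only the constants. ∎

*Proof of Theorem 1.* Suppose that $S$ permits lists of length $r<n$. It is nonempty, since total generation does not depend on the event. Put $R=c\sqrt{n/|S|}$ with $c$ small. By counting, we can choose the origin so that $B_{8R}$ contains no PMU.

Fix a small constant $\varepsilon$. We claim that the eastward single outages at all sites $|z|\le\varepsilon\delta R$ have a common signature. This gives $r\ge c(\delta R)^2$, as required. The claim is trivial if $\varepsilon\delta R<1$, so we may assume $R\ge1/\delta$.

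Let $P^z$ be the field of Lemma 3 for the outage at $z$. It is supported within distance $R/4$ of 0. Put

$$\theta^z=GD^TP^z,\qquad \xi=\theta^z-\theta^0,\qquad \theta'=\theta^z-\big(1-\chi(\cdot/R)\big)\xi.$$

Then $\theta'=\theta^0$ outside $B_{2R}$. Outside $B_{R/2}$, the function $\xi$ is harmonic, and Lemma 1 gives $|\xi|\le Cd|z|R^{-2}$ and $|D\xi|\le Cd|z|R^{-3}$. Consequently,

$$-\Delta\theta'=D^TP^z+\psi,\qquad |\psi|\le Cd|z|R^{-4},$$

where $\psi$ has sum zero and is supported in $R-1\le|y|\le2R+1$.

Send the amount $\psi(y)$ from each $y$ to $z$ along the paths of Lemma 4, translated to $z$. The resulting field $J$ has $D^TJ=\psi$, so $t'=D\theta'=\Pi(P^z+J)$. On the corridors used,

$$|J_f|\le\frac{Cd|z|}{R^2\langle f\rangle}\le\frac{C\varepsilon\delta d}{\langle f\rangle^2},\qquad |t'_f|\ge\frac{cd}{\langle f\rangle^2}-\frac{Cd|z|}{R^3}\ge\frac{cd}{2\langle f\rangle^2}.$$

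In particular, $\|J\|_2\le C\varepsilon\delta d$. For small $\varepsilon$, Lemma 3(b) realizes $\theta'$ as a state after the outage at $z$, with total generation $3nd$. Its signature does not depend on $z$, which proves the claim.

Outside $B_{7R}$, neither $t'$ nor $P^z+J$ depends on $z$. The load demands there can therefore be chosen identically, so the phasors and line flows there agree as well. ∎

### D. Proof of the Bound for One Hidden Layer

Fix a small absolute constant $\eta$, and put $\lambda=\eta\min(1/\delta,L)$. We take $d_0$ small and $L_0$ large enough that $d^2\le\eta$ and $\eta\lambda\ge2$. Choose $S$ evenly spaced, with every generator bus within $\eta\lambda$ of $S$ and $|S|\le C\eta^{-4}(1+\delta^2n)$. The implied constants below do not depend on $\eta$.

**Lemma 5.** *For this placement, the signature sets of distinct events have disjoint convex hulls.*

*Proof.* Put the origin at the site of one of the two events. Take $R=100\lambda$ if the other site is within $10\lambda$ of it, and $R=\lambda$ otherwise.

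We first construct two complex linear measurements. For $m=1,2$, let $H_m(z)=-\chi(z/R)z^m/m$. Since $z$ and $z^2$ are discrete harmonic, $-\Delta H_m$ is supported in $R-1\le|z|\le2R+1$, where it is $O(R^{m-2})$. Move each of its values to a nearest PMU. This gives weights

$$\mu_m=-\Delta H_m+D^TF_m,\qquad \|F_m\|_1\le C\eta R^{m+1},$$

with $F_m$ supported in $0.9R\le|z|\le3R$. Put $g_m=DG\mu_m=DH_m+\Pi F_m$.

For $|z_f|\le R/2$, we have $(DH_m)_f=\nu_fz_f^{m-1}$. By Lemma 1, $\Pi F_m$ is $O(\eta R^{m-1})$ there and changes by $O(\eta R^{m-2})$ under a unit translation. Subtract $O(\eta R)$ multiples of $\mu_1$ and $\bar\mu_1$ from $\mu_2$, so that $g_2(f)=\nu_fz_f$ holds exactly on the eastward and northward corridors at 0. Then, for $|z_f|\le R/2$,

$$g_1(f)=\nu_f+O(\eta),\qquad g_2(f)=\nu_fz_f+O\big(\eta(1+|z_f|)\big). \tag{7}$$

We also have $\|\mu_m\|_1\le CR^m$ and $\|g_m\|_{3/2}\le CR^{m+1}$. The second bound holds because $g_m$ is the image under $\Pi$ of a field of $\ell_1$ norm $O(R^{m+1})$, and the columns of $\Pi$ are bounded in $\ell_{3/2}$.

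Next we evaluate $Z_m=\sum_fg_m(f)P_f$, which is a linear function of the signature by (4). Let $E$ be either event, with site $y$. Lemma 1 gives

$$|g_m(f)|\le C\sum_x\frac{|\mu_m(x)|}{1+|z_f-x|}.$$

For every $x$, splitting at $|z_f-x|=R$ shows that $\sum_{\langle f\rangle>R/4}\langle f\rangle^{-2}(1+|z_f-x|)^{-1}\le C/R$. By (6) and Lemma 2, the corridors with $R/4<\langle f\rangle\le\Lambda$ therefore contribute at most

$$Cd(\delta+d^2R^{-4})R^{m-1}=O(\eta d).$$

On $\langle f\rangle>\Lambda$ we have $|t_f|\le Cd\delta^{10}$. Since $\|t\|_2\le15d$, this part of $P$ has $\ell_3$ norm $O(d\delta^4)$. By Hölder's inequality, it also contributes $O(\eta d)$. The nearby corridors satisfy

$$\sum_{f\notin E,\ \langle f\rangle\le R/4}\langle f\rangle|P_f|\le Cd(\delta R+d^2)=O(\eta d). \tag{8}$$

If $|y|\le R/10$, these estimates and (7) yield

$$Z_1=p+O(\eta d),\qquad Z_2=py+b+O\big(\eta d(1+|y|)\big), \tag{9}$$

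where $p=\sum_{f\in E}\alpha_f\nu_f$, $b=\frac12\sum_{f\in E}\alpha_f\nu_f^2$, and $\alpha\in\mathcal A_E$. If $|y|\ge10R$, then $g_1=\Pi F_1=O(\eta)$ on the nearby corridors, so $Z_1=O(\eta d)$. Both conclusions persist under convex combinations of signatures of $E$.

Finally, suppose that the two convex hulls meet. Since $|p|\ge0.9d$, the distant case is excluded. The possible values of $p$ for different event types are at least $cd$ apart, so the events have the same type. For a single outage, $b/p$ depends only on the type. For a corner outage,

$$|b/p|=\frac{|\alpha_1-\alpha_2|}{2\sqrt{\alpha_1^2+\alpha_2^2}}\le\frac1{\sqrt{10}}.$$

Comparing the two expressions for $Z_2/Z_1$ from (9), the second site satisfies $|y|\le2/\sqrt{10}+O(\eta(1+|y|))$. For small $\eta$ this forces $y=0$, so the events coincide. ∎

*Proof of Theorem 2.* The convex hulls are compact by Lemma 2. For each pair of events, choose an affine function $\ell_{EE'}=-\ell_{E'E}$ that is positive on the hull of $E$ and negative on that of $E'$. Give $E$ the score $\sum_{E'\ne E}\tanh(T\ell_{EE'})$. This uses one hidden node per pair. As $T\to\infty$, the true score tends uniformly to $8n-1$, while every other score is at most $8n-3+o(1)$. ∎

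For the DC equations, $P$ vanishes off $E$, and the same proof applies with $\lambda=\eta L$.

### E. Proof of the Bound for MLR

In this subsection, constants may depend on $\rho$, and $d$ is small in terms of $\rho$. Put

$$A=\lceil3\log(1/\delta)\rceil,\qquad s=\lceil A^{5/2}\rceil,\qquad R=C_1s,$$

with $C_1$ a large constant. Suppose that $R\le L/C$, that $B_{10R}$ contains no PMU, and that some affine scores classify correctly. We will derive a contradiction.

We use only the corner outages that point east and north. Let $P^y$ be the field of Lemma 3 for the one at $y$. Subtract the score of the event at 0 from all scores, and fix the total generation at $3nd$. By (4), the score of the event at $z$ has the form $\beta_z+\sum_f(Dh_z)_fP_f$, where $h_z$ is harmonic off $S$.

Write $\partial_j$ and $\partial_j^-$ for forward and backward differences, and put $v^z=\tau(\partial_1h_z,\partial_2h_z)$. The score of $z$ on the state defined by $P^y$ is

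$$\varphi_z(y)=\beta_z+(Kv^z)(y).$$

By Lemma 3(a), $K$ is a translation-invariant linear operator whose range and coefficients are bounded by $C$. In particular, $\varphi_z$ is harmonic on $B_R$. Define

$$U(y)=\varphi_y(y),\qquad \Gamma(y,z)=U(y)-\varphi_z(y).$$

Correct classification gives $\Gamma(y,z)>0$ for $y\ne z$. Since $\varphi_0=0$, we have $U(0)=0$ and $U>0$ elsewhere. Applying Lemma 3(b) with $J=\pm\tau$ on one outaged corridor gives the stronger condition

$$\|v^y(y)-v^z(y)\|_\infty\le\Gamma(y,z). \tag{10}$$

**Lemma 6.** *For $z\in B_{4s}$, we have $\|v^z\|_\infty\le\delta^{-2}U(z)$ on $B_R$.*

*Proof.* Let $2R\le|z_f-z|\le3R$. By Lemma 1, one of the two corridors $e$ of the event at $z$ has $|\Pi_{fe}|\ge cR^{-2}$. Choose the sign of $J_e=\pm\tau/2$ so that the resulting angle difference on $f$ has magnitude at least $c\tau R^{-2}$. Lemma 3(b) then also permits $J_f=\pm c'\delta\tau R^{-2}$, for a small constant $c'$ and either sign.

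The score of $z$ is nonnegative on both states. By (10), the term $J_e$ changes it by at most $U(z)/2$. Hence $\tau|(Dh_z)_f|\le CR^2U(z)/\delta\le\delta^{-2}U(z)$. The maximum principle, applied to each component of $v^z$, extends this bound inward. ∎

Put $M(\sigma)=\max_{B_\sigma}U$.

**Lemma 7.** *Some integer $\sigma\in[s,4s)$ satisfies $M(\sigma+1)\ge(1+c)M(\sigma)$.*

*Proof.* Harmonicity of $\varphi_z$ gives $\Delta U(z)=\sum_{y\sim z}\Gamma(y,z)>0$. The function $\Gamma(\cdot,z)$ is nonnegative, vanishes at $z$, and has Laplacian $\Delta U$. For neighbors $x,y$, it therefore satisfies

$$\Gamma(x,z)\le4\Gamma(y,z)+\Delta U(y). \tag{11}$$

Call a function of $y$ *controlled* if its absolute value is at most $C\sum_{|x-y|\le C}\Delta U(x)$. Iterating (11) shows that $\Gamma(y+w,y)$ is controlled for each bounded $w$.

Now put $v(y)=v^y(y)$ and $\beta(y)=\beta_y$. By (10), $v(y+w)-v^y(y+w)$ is controlled. Each $v^y$ has zero divergence and curl, so the functions

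$$a=\partial_1^-v_1+\partial_2^-v_2,\qquad b=\partial_1v_2-\partial_2v_1,\qquad U-\beta-Kv$$

are controlled. So are the first differences of $\beta$, since

$$\beta_x-\beta_y=\Gamma(x,y)-K(v^x-v^y)(x).$$

We also have the identities

$$\Delta v_1=\partial_1a-\partial_2^-b,\qquad \Delta v_2=\partial_2a+\partial_1^-b.$$

Thus $\Delta U=\Delta(U-\beta-Kv)+\Delta\beta+K\Delta v$ is a sum of boundedly many first differences of controlled functions.

Let $W(\sigma)=\sum_{B_\sigma}\Delta U$. Summing these differences over $B_\sigma$ leaves only boundary terms, so for some constant $C_2$,

$$W(\sigma-C_2)\le W(\sigma)\le C\big(W(\sigma+C_2)-W(\sigma-C_2)\big).$$

Iteration gives $W(3s)\ge ce^{cs}W(2s)$.

Summation by parts gives $W(3s)\le CsM(4s)$. For a bound in the other direction, let $H$ be harmonic on $B_{2s}$ with the boundary values of $U$. Then $H\ge U\ge0$. The Dirichlet Green function from 0 is at most the resistance from 0 to the boundary, which is at most $2s+1$. Since $U(0)=0$, we get $H(0)\le(2s+1)W(2s)$. Harnack's inequality now gives $M(s)\le CsW(2s)$.

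Combining the bounds, $M(4s)\ge cs^{-2}e^{cs}M(s)$. The claim follows for large $s$. ∎

*Proof of Theorem 3.* Suppose that the situation above occurs along a sequence with $d\to0$ and $\rho$ fixed. Take $\sigma$ from Lemma 7, and let $z\in B_{\sigma+1}\setminus B_\sigma$ attain $M=M(\sigma+1)$. By symmetry, assume that the first coordinate of $z$ has the larger magnitude. Move ten horizontal steps inward from $z$ to reach $z'\in B_{\sigma-5}$.

The harmonic function $u=2M-\varphi_z$ satisfies

$$u(z)=M,\qquad u(z')\ge2M-M(\sigma)\ge(1+c)M. \tag{12}$$

Apply (10) to the pairs $(y,z)$ and $(y,0)$, recalling that $v^0=0$. This gives

$$\|v^z(y)\|_\infty\le2U(y)-\varphi_z(y)\le u(y),\qquad y\in B_{\sigma+1}. \tag{13}$$

We will show that $u/u(z')$ tends to a constant near $z$, contrary to (12).

Put $\bar v=v^z/u(z')$. Every point of $B_{\sigma-5}$ is connected to 0 by a chain of $O(\log s)$ Harnack discs inside $B_{\sigma+1}$. Thus (13) gives $\|\bar v\|_\infty\le s^{C_3}$ on $B_{\sigma-5}$. At points of that disc within a fixed distance of $z$, a chain of bounded length shows that $\bar v$ stays bounded. Lemma 6 also gives $\|\bar v\|_\infty\le\delta^{-2}$ on $B_R$.

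Fix a component of $\bar v$ and a row at fixed distance from $z$. Applying the difference estimate for harmonic functions $A$ times bounds its $A$th differences on $B_{R/2}$ by $(CA/R)^A\delta^{-2}$. On the segment $[-5s,5s]$ of the row, let $Q$ be its Newton interpolation polynomial of degree less than $A$ at the first $A$ points. At the integer points of the segment, the error is at most

$$\binom{10s}{A}\Big(\frac{CA}{R}\Big)^A\delta^{-2}\le e^{-A}\delta^{-2}\le\delta,$$

provided that $C_1$ is large.

The row meets $B_{\sigma-5}$ in an interval of length at least $s$, with an endpoint at bounded distance from $z$. On this interval, Markov's polynomial inequality gives

$$\max|Q'|\le\frac{2A^2}{s}\max|Q|\le2s^{-1/5}\max|Q|.$$

Hence $\max|Q|$ is at most twice its maximum at integer points, so it is $O(s^{C_3})$. Iterating, $\max|Q^{(j)}|\le Cs^{C_3}(2s^{-1/5})^j$ for all $j$.

Fix an even integer $m>5C_3$. Taylor expansion at the endpoint shows that $\partial_1^m\bar v\to0$ at every fixed displacement from $z$, including points outside the disc. Recursion along rows, starting from $m$ points inside the disc, then shows that $\bar v$ stays bounded at every fixed displacement.

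Translate $z$ to the origin, and pass to a subsequence on which $\bar v$, the coefficients of $K$, and the original direction $z/|z|$ converge. The limit $v_\infty$ is defined on $\mathbb Z^2$, has zero divergence and curl, and satisfies $\partial_1^mv_\infty=0$. It is harmonic, so $\partial_2^mv_\infty=0$ as well. It is therefore a polynomial. The functions $u/u(z')$ converge to $u_\infty=\text{const}-K_\infty v_\infty$, and (13) gives $\|v_\infty\|_\infty\le u_\infty$ at the lattice points of a half-plane.

Suppose that $v_\infty$ has degree $k\ge1$, and let $V$ be its leading homogeneous part. The part of $u_\infty$ of degree $k$ is $p\cdot V$ for a fixed $p\in\mathbb R^2$. Letting the argument tend to infinity gives

$$\|V\|_\infty\le p\cdot V$$

on a closed unit semicircle. But $V$ has zero continuous divergence and curl, so $V_1-iV_2=\gamma w^k$ in the complex coordinate $w$, with $\gamma\ne0$. Along the semicircle, $V$ is nonzero and turns through the angle $k\pi$. At some point it is orthogonal to $p$, a contradiction.

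Hence $v_\infty$ and $u_\infty$ are constant. The normalization at $z'$ makes $u_\infty=1$, contradicting (12).

It follows that, for $d\le d_1(\rho)$ and $R\le L/C$, every disc of radius $10R$ contains a PMU. This gives $|S|\ge cn/R^2\ge c_\rho n/\log^5(1/\delta)$. If $R>L/C$, the same bound follows from $|S|\ge1$. If $d>d_1(\rho)$, it follows from Theorem 1 after decreasing $c_\rho$. ∎

### F. Additional Results with PMUs on All Generator Buses

With all generator angles known, we can compute $j=-\Delta\theta=D^TP$. By Lemma 2 and (6), up to $O(d^3)$ this function equals $\sum_f\alpha_f$ at the true site, $-\alpha_f$ at the head of each outaged corridor, and zero elsewhere. Give an event $E$ with site $y$ the affine score

$$100\,j(y)-\sum_{f\in E}\big(j(\text{head of }f)+d/2\big).$$

The true event scores at least $89d$, and events at other sites score at most $11d$. At the true site, each outaged corridor raises the score and each intact corridor lowers it. Hence $k_{\rm MLR}\le n$.

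Now allow other double outages, and set all demands to $d$. Remove the tail lines of the corridors $0\to1$ and $1\to1+i$. The contraction argument of Lemma 2 still applies. The reduced equations are invariant under the reflection exchanging $0$ and $1+i$, combined with $\theta\mapsto-\theta$, so the two corridors have equal angle differences.

The generator angles therefore solve the intact equations with opposite additional injections at $0$ and $1+i$. Since $I$ is increasing in $t$, those equations have a unique small solution, which is symmetric about the diagonal through these two buses. Removing the tail lines of $0\to i$ and $i\to1+i$ thus produces the same signature at every generator bus.
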